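# Backward Elimination with the Delta Test: When the 1-NN Criterion Escapes the Curse of Dimensionality for Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Irrelevant variables destroy nearest-neighbour prediction unless the sample size is exponential in their number. This paper shows that they need not destroy nearest-neighbour feature selection. The setting has $d$ independent standard Gaussian inputs, Gaussian noise, and a fixed bounded Lipschitz function of $s$ of the inputs. For sample sizes above an absolute power of $d$, an explicit formula is shown to approximate every value of the Delta test that greedy backward elimination examines. Apart from a borderline case, the sign of one function on $[0,1]$ then decides whether polynomially many samples suffice to eliminate all irrelevant variables first, or exponentially many are needed. If neighbours in large selections are found by angle, polynomially many suffice for every such regression function. When the search succeeds and $s\ge4$, it returns exactly the relevant variables, with no penalty or stopping threshold.**

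## I. Introduction

The Delta test is half the mean squared leave-one-out error of the first-nearest-neighbour (1-NN) estimator. It originates in [2], and Eirola, Lendasse, Corona and Verleysen [1] advocate it as a parameter-free criterion for feature selection. Their analysis concerns its expectation, with the number $d$ of variables fixed and the number $M$ of samples large. For large problems they suggest sequential searches such as backward elimination. They observe that the criterion can select well even where 1-NN predicts badly, and they leave open the precise range of situations in which it works.

Backward elimination faces two obstacles when $d$ is much larger than $\log M$. First, a nearest neighbour is then hardly more informative than a random point, which is the familiar exponential cost of irrelevant variables [3]. Second, the search reuses one sample for $d-1$ adaptive choices, and the Delta test does not concentrate uniformly over selections. In some selections, a single point is the nearest neighbour of all the others. Points that are neighbours of many others are known as *hubs* [4].

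This paper overcomes both obstacles for independent standard Gaussian inputs, Gaussian noise, and a bounded Lipschitz function of a fixed set of $s$ variables. There are three results.

- For $d\le M^c$, where $c>0$ is an absolute constant, all values examined by the unmodified greedy search follow a deterministic formula (Theorem 1).
- In that range, an explicit function $\Gamma$ decides the outcome. If $\Gamma>0$, the irrelevant variables are eliminated first. If $\Gamma$ is negative somewhere, the search fails unless $M$ is exponential in $d$ (Theorem 2). Both cases occur.
- If input vectors are normalised in large selections, the irrelevant variables are eliminated first for every such regression function once $M\ge d^{\ell+4}$. Here $\ell$ is a Hermite degree of the function (Theorem 3).

In the successful cases with $s\ge4$, the best selection on the search path is exactly the set of relevant variables.

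Sequential searches with nearest neighbours have long been compared empirically [5]. Limit theory for a related variance estimator in fixed dimension is given in [6]. Azadkia and Chatterjee [7] prove that *forward* selection with a nearest-neighbour statistic finds a sufficient set, provided that every insufficient set can be improved appreciably by adding one variable. Related methods appear in [8], [9]. The guarantee in [7] allows dependent inputs and much larger $d$, but it relies on low-dimensional selections, where neighbours are close. For kernel criteria, [10] studies recursive elimination, and [11] detects interactions by optimising continuous weights. To my knowledge, no earlier result covers backward elimination with a nearest-neighbour criterion when $d\gg\log M$.

Three ideas in the proofs are borrowed. Describing a nearest neighbour by an exponentially tilted law comes from random source coding [12]. Controlling data reuse by deleting one observation is a stability argument [13]. Ruling out near-ties by slightly rescaling the noise follows the approach of [14]. The main new step is to show that the moderate hubs together mask the largest one, so that the search cannot exploit it.

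Section II defines the problem, and Section III contains the theorems and proofs. Section IV draws practical consequences, and Section V works out examples.

## II. Problem Definition: Backward Elimination

The inputs $X_1,\dots,X_M$ are independent standard Gaussian vectors in $\mathbb R^d$, and
$$Y_i=f(X_i)+\varepsilon_i .$$
The noise terms are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the inputs. The function $f$ is bounded and Lipschitz. It depends on exactly the variables in a set $R$, with $\#R=s\ge1$. Limits are taken as $M\to\infty$ with $f$ and $\sigma$ fixed, while $d$ may vary in the range $s\le d\le M$.

### A. The Delta Test and the Search

For a selection $S$, let $x_S$ be the projection of $x$ onto the variables in $S$, and let $N_S(i)$ be the index $h\ne i$ minimising $\|(X_i-X_h)_S\|$. The Delta test is
$$\delta(S)=\frac1{2M}\sum_{i=1}^M\big(Y_i-Y_{N_S(i)}\big)^2 .$$

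Backward elimination starts from $S_d=\{1,\dots,d\}$. At *level* $k=d-1,\dots,1$, it *examines* the selections $S_{k+1}\setminus\{j\}$, $j\in S_{k+1}$, and takes the one with the smallest $\delta$ as $S_k$. The set $S_d$ counts as examined at level $d$. The output $\hat S$ is the member of $S_1,\dots,S_d$ with the smallest $\delta$. Ties are broken by any fixed rule.

### B. The Limiting Criterion

Let $X$ and $Z$ be independent standard Gaussian vectors. For $T\subseteq R$ and $\rho\in[0,1]$, define $X'$ by
$$X'^{(j)}=\rho X^{(j)}+\sqrt{1-\rho}\,Z^{(j)}\quad(j\in T),\qquad X'^{(j)}=Z^{(j)}\quad(j\notin T),$$
and put
$$D_T(\rho)=\tfrac12\,\mathrm E\big(f(X)-f(X')\big)^2 .$$
The selected coordinates of $X'$ have variance $1-\rho+\rho^2\le1$. This reflects the tendency of neighbours to lie near the centre of the data.

The smallest cost of removing a relevant variable, divided by $\rho$, is
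$$\Gamma(\rho)=\min_{j\in R}\frac{D_{R\setminus\{j\}}(\rho)-D_R(\rho)}{\rho}. \tag{1}$$
Since $f$ depends on each variable in $R$, $\Gamma(1)>0$. The density of a selected pair $(x,x')$, relative to an independent pair, has derivative $xx'-(x'^2-1)/2$ at $\rho=0$. Hence $\Gamma$ extends continuously to $[0,1]$, with
$$\Gamma(0)=\min_{j\in R}\Big[\mathrm{Cov}\big(f,X^{(j)}\big)^2+\tfrac14\mathrm{Cov}\big((f-\mathrm Ef)^2,(X^{(j)})^2\big)\Big]. \tag{2}$$

For selections of size $k$, write
$$\lambda=\frac{2\log M}{k},\qquad J(v)=v-1-\log v,$$
and let $\rho_k\in(0,1)$ solve
$$\rho_k^2+J(1-\rho_k)=\lambda . \tag{3}$$
Then $\rho_k$ decreases with $k$, and $\rho_k\asymp\min(1,\sqrt\lambda)$.

## III. Theoretical Considerations

The argument treats a fixed selection, then the hubs, and then the adaptive search. Throughout, $\nu$ is the standard Gaussian measure and $k_0=\frac14\log M$. The letters $c$ and $C$ in proofs denote positive constants that may change between occurrences.

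Let $\bar\varepsilon_i$ be $\varepsilon_i$ clipped to $[-\log M,\log M]$, let $\bar\sigma^2$ be its variance, and put $\bar Y_i=f(X_i)+\bar\varepsilon_i$. With probability tending to one no clipping occurs, and $\sigma^2-\bar\sigma^2$ decays faster than any power of $M$.

### A. Analysis of a Fixed Selection

Suppose that $\lambda$ is bounded and that $w$ and $a$ lie in a compact subset of $(0,\infty)$. Define $r=r_w(a)\in(0,1)$ and $B_w(a)$ by
$$r^2w+J(1-r)=a\lambda,\qquad B_w(a)=(1-r)^2w+1-r .$$
Then $r\asymp\sqrt\lambda$, and $r$ is bounded away from 1. Implicit differentiation gives
$$-\partial_aB_w(a)=\lambda(1-r)/r\asymp\sqrt\lambda,\qquad \partial_wB_w(a)=1-r. \tag{4}$$

**Lemma 1:** Under these conditions, let $x\in\mathbb R^k$ with $\|x\|^2=kw$. The ball $\{x':\|x'-x\|^2\le kB_w(a)\}$ has $\nu$-measure between $M^{-a-o(1)}$ and $M^{-a}$, uniformly.

*Proof:* For $Q_r=N(rx,(1-r)I)$, direct calculation gives
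$$\log\frac{dQ_r}{d\nu}(x')=a\log M-\frac r{2(1-r)}\big(\|x'-x\|^2-kB_w(a)\big). \tag{5}$$
This proves the upper bound.

Under $Q_r$, the squared distance has mean $kB_w(a)$ and variance $O(k)$. By (4), replacing $a$ with $a'=a+C/\sqrt{\log M}$ lowers this mean by a multiple of $C\sqrt k$. For large $C$, the original ball therefore contains a shell $\|x'-x\|^2=kB_w(a')+O(\sqrt k)$ of $Q_{r_w(a')}$-measure at least $1/2$. On this shell, (5) with $a'$ is at most $a\log M+O(\sqrt{\log M})$. The lower bound follows. ∎

**Lemma 2:** Uniformly over non-empty deterministic selections $S$, with $k=\#S$,
$$\mathrm E\,\delta(S)=\sigma^2+D_{S\cap R}(\rho_k)+o(\rho_k).$$

*Proof:* We have $\mathrm E\delta(S)=\sigma^2+\frac12\mathrm E(f(X_1)-f(X_{N_S(1)}))^2$. Let $X,X'\in\mathbb R^k$ be the projections of these two points. Their other coordinates are independent standard Gaussians. Write $\rho=\rho_k$.

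It suffices to construct a standard Gaussian $Z$, independent of $X$, such that $W=X'-\rho X-\sqrt{1-\rho}\,Z$ has exchangeable coordinates and
$$\mathrm E\min(1,\|W\|/\sqrt k)=o(\rho).$$
Indeed, $f$ is bounded and Lipschitz and involves only $s$ coordinates. By passing to subsequences, we may assume that $\lambda\to\infty$ or that $\lambda$ is bounded.

If $\lambda\to\infty$, then $\rho\to1$ and $k=o(\log M)$. For fixed $\omega>0$, a ball of radius $\omega\sqrt k$ centred at a point of norm $O(\sqrt k)$ has measure at least $e^{-O(k)}\gg1/M$. Thus $\|X-X'\|/\sqrt k\to0$ in probability, and any independent $Z$ will do.

If $\lambda$ is bounded, then $k\rho^2\asymp\log M$. Decompose any point as $x'=\xi X/\|X\|+\chi u$, where $\chi\ge0$ and $u$ is a unit vector orthogonal to $X$. For $X'$, the vector $u$ is uniform given $X$. Form $Z$ from this same $u$ and fresh independent coefficients with laws $N(0,1)$ and $\chi_{k-1}$. Then $W$ has a rotation-invariant law. Up to a term bounded in $L^2$, its norm is at most $H(X')$, where
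$$H(x')=\big|\xi-\rho\|X\|\big|+\big|\chi-\sqrt{(1-\rho)k}\big| .$$
Taking the maximum over all $M-1$ candidates shows that $H(X')$ is $O(\sqrt{\log M})$ in $L^2$.

Now $w=\|X\|^2/k\to1$ in probability, so $\rho=r_w(a)$ with $a\to1$. Fix a small $\omega>0$. By Lemma 1, $\|X-X'\|^2\le kB_w(1-\omega)$ with probability tending to one. On this ball, (4) and (5) give $dQ_\rho/d\nu\ge M^{1-C\omega}$. Given $X$, the probability that the ball contains a candidate with $H>C+t$ is thus at most
$$M^{C\omega}Q_\rho(H>C+t)\le4M^{C\omega}e^{-t^2/8},$$
by Gaussian concentration. As $\omega$ is arbitrary, $H(X')/\sqrt{\log M}\to0$ in probability. With the $L^2$ bound, this gives $\mathrm E\|W\|=o(\rho\sqrt k)$. ∎

**Lemma 3:** With probability tending to one, every non-empty $S$ with $k=\#S\le k_0$ satisfies
$$|\delta(S)-\mathrm E\delta(S)|\le3^kM^{-1/2}\log^4M\le M^{-1/5}. \tag{6}$$
If $s\ge4$, then with probability tending to one $R$ is the unique minimiser of $\delta$ among these selections.

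*Proof:* Two points that share a nearest neighbour subtend an angle of at least $60^\circ$ at it. By a volume comparison, at most $3^k$ points can share one. With clipped noise, replacing one observation therefore changes $\delta(S)$ by $O(3^kM^{-1}\log^2M)$. The bounded differences inequality and a union bound over at most $e^{\log^2M}$ selections prove (6).

Let $s\ge4$. In $\mathbb R^s$, a ball of radius $t\le1$ about $x$ has measure at least $ct^se^{-\|x\|^2/2}$. Integrating the tail of the neighbour distance gives
$$\mathrm E\delta(R)-\sigma^2\le CM^{-2/s}\,\mathrm Ee^{\|(X_1)_R\|^2/s}=O(M^{-2/s}). \tag{7}$$
If $S$ omits some $j\in R$, then $\mathrm E\delta(S)-\sigma^2$ is bounded away from zero, because the neighbour does not depend on $X_1^{(j)}$. For $S\supsetneq R$, we claim that
$$\mathrm E\delta(S)-\sigma^2\ge cM^{-2/k}/k. \tag{8}$$

The gradient of $f$ is non-zero on a set of positive measure. Hence there is a set $V\subset\mathbb R^s$ with $\nu(V)>0$ and the following property: for $x\in V$ and every $t>0$, the Gaussian average of $(f(x)-f(\cdot))^2$ over the ball of radius $t$ about $x$ is at least $c\min(t,1)^2$.

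Let $t_1<t_2$ be the first two neighbour distances of $X=(X_1)_S$. Condition on $X$, on $t_2$, and on the irrelevant coordinates of the first neighbour. Its relevant coordinates are then Gaussian restricted to a ball about $X_R$, whose radius satisfies $t^2\ge t_2^2-t_1^2$.

Let $F(t)$ be the measure of the ball of radius $t$ about $X$ in $\mathbb R^k$. Then $F(t)\le t^k$ and $tF'(t)/F(t)\le k+t\|X\|$, and $F(t_1)/F(t_2)$ is uniform on $[0,1]$. Both $t_2$ and $\|X\|$ are $O(\sqrt k)$ in probability. For small $c$, it follows that $t_1\ge cM^{-1/k}$ and $t_2/t_1\ge1+c/k$ with probability at least $1-\nu(V)/2$. This proves (8).

For $s<k\le k_0$, the bound (8) dominates (7). It also dominates the error (6), as seen by treating $5\le k\le20$ and $k>20$ separately. ∎

### B. Analysis of the Hubs

No analogue of (6) holds for all large selections. Suppose $d\gg\log M$, and select the irrelevant variables with $|X_1^{(j)}|\le1/10$. Their number $k$ is proportional to $d$. With high probability, squared distances to $X_1$ are below $1.1k$ and all other squared distances exceed $1.9k$. Then $\delta$ is close to $\frac12(\mathrm{Var}\,Y+(Y_1-\mathrm EY)^2)$, whereas Lemma 2 gives $\mathrm{Var}\,Y$. We must show that the search never reaches such selections.

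Let $\eta>0$ be a sufficiently small absolute constant, and assume $d\le M^{\eta/4}$ in this subsection and the next. Write $x\preceq y$ if $x\le M^{C\eta}y$ for all large $M$, where $C$ is absolute and independent of $\eta$. This notation absorbs constants, logarithms and absolute powers of $d$.

Fix $S$ with $k=\#S>k_0$, so that $\lambda<8$. Call a point $x$ *regular* if $w=\|x_S\|^2/k$ satisfies $J(w)\le(1+\eta)\lambda$. Such $w$ lie in a fixed compact subset of $(0,\infty)$, and the Chernoff bound gives
$$\mathrm P(X_1\text{ is not regular})\le2M^{-1-\eta}. \tag{9}$$
Call $x'$ *admissible* for $x$ if both are regular and $\|(x-x')_S\|^2\le kB_w(1-\eta)$. Let $\tilde N_S(i)$ index the nearest other sample point that is admissible for $X_i$. Terms involving $\tilde N_S(i)$ are set to zero if there is no such point. By Lemma 1 and (9),
$$\mathrm P\big(X_i\text{ is regular and }\tilde N_S(i)\text{ does not exist}\big)\le e^{-M^{\eta/2}}. \tag{10}$$

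Describe a pair of points by the triple $(w,v,q)=(\|x_S\|^2,\|x'_S\|^2,\langle x_S,x'_S\rangle)/k$. For $0\le q<\sqrt{wv}$, put
$$K=-\log\big(1-q^2/(wv)\big).$$
Call such a triple *feasible* if $J(w),J(v)\le(1+\eta)\lambda$ and $w+v-2q\le B_w(1-\eta)$. Define
$$A=\min_{\text{feasible}}\big(J(w)+K\big),\qquad\gamma_k=e^{-kA/2}.$$
The number $\gamma_k$ will bound the fraction of the sample attracted by one regular point. The next lemma finds a class of smaller hubs whose combined fluctuation exceeds $\gamma_k$ by a power of $M$.

**Lemma 4:** There is an absolute $\kappa>0$ such that, for all small $\eta$, some feasible triple satisfies $w+v-2q\le B_w(1+\eta)$ and, with $A'=J(w)+K$,
$$\max\big\{J(v),\ A',\ J(v)+2(A'-A)\big\}\le(1-\kappa)\lambda . \tag{11}$$

*Proof:* For $r=r_w(a)$, the triple $(w,\,r^2w+1-r,\,rw)$ satisfies
$$w+v-2q=B_w(a),\qquad J(v)+K=a\lambda . \tag{12}$$
For $w=1$ and $a=1-\eta$ it is feasible, and $J(v)\ge r^2(1-r)^2/2$. Hence $A\le(1-c_1)\lambda$ with an absolute $c_1>0$.

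Take a triple attaining $A$. If $v>1$ and $J(v)>(1-c_1)\lambda$, then $J(w)<J(v)$, so $w<v$. Lowering $v$ to $\max(w,1)$ with $q^2/(wv)$ fixed does not increase $w+v-2q$. This gives a minimiser with $J(v)\le J(w)\le(1-c_1)\lambda$. For a small constant $c_3\le c_1/6$, chosen below, we may therefore assume one of two cases: either $J(v)\le(1-c_3)\lambda$, or $v<1$ and $J(v)>(1-c_3)\lambda$.

In the first case, leave the triple unchanged. In the second, increase $v$ until $J(v)=(1-2c_3)\lambda$, keeping $w$ fixed and $q$ at its smallest feasible value. With $z=1-v$ and $r=r_w(1-\eta)$, this value is given by
$$2q/w=\max\{0,\ r(2-r)-(z-r)/w\}. \tag{13}$$
Let $z_0\in(r,1)$ solve $J(1-z_0)=(1-\eta)\lambda$. Then
$$r^2w=\int_r^{z_0}\frac{t\,dt}{1-t}\le\frac{(z_0-r)z_0}{1-z_0}.$$
It follows that $z_0-r\asymp z_0\asymp\sqrt\lambda$, and that
$$r(2-r)-\frac{z_0-r}w\le2r-\frac{r^2}{z_0}=z_0-\frac{(z_0-r)^2}{z_0}\le(1-2c_2)z_0$$
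for an absolute $c_2>0$.

Throughout the motion, $|z-z_0|\le C(c_3+\eta)\sqrt\lambda$. For small $c_3$ and $\eta\le c_3$, (13) therefore gives $2q/w\le(1-c_2)z$. In particular $q\le w$, and wherever $q>0$,
$$\frac{dK}{dv}=\frac q{wv}\cdot\frac{1-q/v}{1-q^2/(wv)}\le\frac q{wv}\le\frac{1-c_2}2\,|J'(v)| .$$
Thus $J(v)$ falls by some $b\in[c_3\lambda,3c_3\lambda]$, while $K$ rises by at most $(1-c_2)b/2$.

In both cases, the three quantities in (11) are now at most $(1-2\kappa)\lambda$, for an absolute $\kappa$ and all small $\eta$. Finally, form a convex combination that puts weight $C\eta$ on the triple (12) with the same $w$ and $a=2$. By (4), this achieves $w+v-2q\le B_w(1+\eta)$. Both $J(v)$ and $K$ are convex in $(v,q)$, so they increase by at most $O(\eta\lambda)$. ∎

Two standard estimates will be used. On compact ranges of $w$, the $\chi_k^2$ density satisfies $p_k(kw)\asymp k^{-1/2}e^{-kJ(w)/2}$. The cosine between a fixed and a uniformly random direction in $\mathbb R^k$ has density of order $\sqrt k(1-t^2)^{(k-3)/2}$, and it exceeds $t\ge0$ with probability at most $(1-t^2)^{(k-1)/2}$.

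Since $A\le\lambda<8$, integrating over $w$ shows that, for every $x'$,
$$\mathrm P(x'\text{ is admissible for }X_1)\preceq\gamma_k,\qquad\text{and}\qquad\gamma_k\ge1/M. \tag{14}$$

**Lemma 5:** Let $T$ be a set of $k-2$ variables, and let $j,j',l,l'$ be four further distinct variables. There are a function $\varphi$ with $|\varphi|\le1$ and numbers $n\ge1$ and $\mu>0$ such that:

1. $\varphi$ changes sign when $j$ and $j'$ are exchanged, and also when $l$ and $l'$ are exchanged;
2. $\mathrm P(\varphi(X_1)\ne0)\le Cn/M$;
3. for $S=T\cup\{j',l'\}$, we have $\mathrm E\varphi(X_{\tilde N_S(1)})=\mu\succeq M^{\kappa/2}\sqrt n\,\gamma_k$.

In particular, $\gamma_k\preceq M^{-\kappa/2}$.

*Proof:* By rotation invariance, $\mathrm P(\tilde N_S(1)=2\mid X_2)=G(\|(X_2)_S\|^2)$ for some function $G$. Take the triple from Lemma 4. We first show that
$$G(u)\succeq e^{-kA'/2}\qquad\text{for }|u-kv|\le5. \tag{15}$$
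For such $u$, the point $X_2$ is regular. Require $w'=\|(X_1)_S\|^2/k$ to be a regular value within $1/k$ of $w$, and the cosine between the two points to exceed $q/\sqrt{wv}+C/k$. Since $K\le8$, the density estimates show that this has probability $\succeq e^{-kA'/2}$. By (4), for large $C$ it places $X_2$ in the ball of squared radius $kB_{w'}(1+\eta)$ about $X_1$. By Lemma 1, a third point enters that ball with probability at most $M^{-\eta}$. This proves (15).

For integers $m$, let
$$g_m=\int_{[0,1]^3}G(m+t_1+t_2+t_3)\,dt .$$
Since $\mathrm EG(\chi_k^2)\le1/(M-1)$, we have $g_k,g_{k+1}\preceq1/M$. On the other hand, $g_{\lfloor kv\rfloor}\succeq e^{-kA'/2}\ge M^{-1+\kappa}$. The discrete Taylor formula therefore gives an $m$ between $k$ and $\lfloor kv\rfloor$ with
$$|g_m-2g_{m+1}+g_{m+2}|\succeq e^{-kA'/2}.$$

Let $p$ be the minimum of $p_{k-2}$ on $[m-2,m-1]$, where this density varies by a bounded factor. Put $n=Mp$. Then $n\succeq Me^{-kJ(v)/2}\ge M^\kappa$. Define
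$$\psi(y,z)=\frac{1_{[1,2]}(y^2)1_{[2,3]}(z^2)-1_{[2,3]}(y^2)1_{[1,2]}(z^2)}{p_1(y^2)\,p_1(z^2)},$$
$$\varphi(x)=\pm c\,p\,\frac{1_{[m-2,m-1]}(\|x_T\|^2)}{p_{k-2}(\|x_T\|^2)}\,\psi(x^{(j')},x^{(j)})\,\psi(x^{(l')},x^{(l)}),$$
with an absolute $c$ that makes $|\varphi|\le1$. Properties 1 and 2 are immediate. With the appropriate sign,
$$\mu=(M-1)\,\mathrm E\big[\varphi(X_2)G(\|(X_2)_S\|^2)\big]=c(M-1)p\,|g_m-2g_{m+1}+g_{m+2}|.$$
By (11),
$$\frac\mu{\sqrt n\,\gamma_k}\succeq\sqrt M\exp\Big(-\frac k4\big[J(v)+2(A'-A)\big]\Big)\ge M^{\kappa/2}.$$
The last assertion follows from $\mu\le1\le n$. ∎

The next proof uses a consequence of [15, Theorem 2]. Let $F$ be a function of independent variables, and let $F^{(h)}$ result from replacing the $h$th variable by an independent copy. Then, for $p\ge2$,
$$\|F-\mathrm EF\|_p\le C\sqrt p\,\Big\|\Big(\sum_h(F-F^{(h)})^2\Big)^{1/2}\Big\|_p. \tag{16}$$

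**Lemma 6:** Write $O_i=(X_i,\bar\varepsilon_i)$, and let
$$F=\frac1M\sum_ig(O_i,O_{\tilde N_S(i)}),\qquad|g|\le\log^3M.$$
Suppose that $g$ vanishes unless one of its two input points lies in a set $U$, where $\nu(U)\le Cn/M$ and $n\ge1$. Then, with probability at least $1-e^{-M^{\eta/2}}$,
$$|F-\mathrm EF|\preceq\min\big(\sqrt{\gamma_k},\,\sqrt n\,\gamma_k\big).$$

*Proof:* Consider the $M$ points together with their independent copies. Draw an arc from each point to every other point admissible for it. Apply binomial tail bounds with Lemma 1 and (14). Except with probability $e^{-M^\eta}$, all out-degrees are $\preceq1$, all in-degrees are $\preceq M\gamma_k$, and $U$ contains $\preceq n$ points.

Call a point *active* if it lies in $U$ or has an arc to $U$. There are $\preceq M\min(1,n\gamma_k)$ active points. Replacing observation $h$ affects only the terms of active points that equal, or have an arc to, $X_h$ or its copy. Let $b_h$ be their number. Then $b_h\preceq M\gamma_k$ and $\sum_hb_h\preceq M\min(1,n\gamma_k)$, so
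$$\sum_h(F-F^{(h)})^2\preceq\min(\gamma_k,n\gamma_k^2).$$
The left side never exceeds $4M\log^6M$. The exceptional event is thus negligible in (16) for $p=M^{\eta/2}$. Markov's inequality for the $p$th moment finishes the proof. ∎

### C. Analysis of the Search

Call a selection *regular* if all $M$ sample points are regular for it.

**Lemma 7:** With probability tending to one, every selection examined at a level $k>k_0$ is regular.

*Proof:* Add an independent Gaussian variable with index $d+1$, which the search never uses, and put $S_{d+1}=\{1,\dots,d+1\}$. Fix one function $\varphi$ for each choice of $(T,j,j',l,l')$ in Lemma 5. Write $\varphi_i=\varphi(X_i)$ and $i^*=\tilde N_S(i)$, and define
$$\tilde\delta(S)=\frac1{2M}\sum_i(\bar Y_i-\bar Y_{i^*})^2,\qquad L_\varphi(S)=\frac1M\sum_i(\bar Y_i-\bar Y_{i^*})(\varphi_i\bar\varepsilon_i-\varphi_{i^*}\bar\varepsilon_{i^*}).$$

Let $\mathcal E$ be the event that no noise term is clipped and that the following hold for every $\varphi$ and every $S$ with $\#S>k_0$:

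- every regular point has an admissible neighbour, and each point is admissible for $\preceq M\gamma_{\#S}$ others;
- $|\tilde\delta(S)-\mathrm E\tilde\delta(S)|\preceq\sqrt{\gamma_{\#S}}$ and $|L_\varphi(S)-\mathrm EL_\varphi(S)|\preceq\sqrt n\,\gamma_{\#S}$;
- $\#\{i:\varphi_i\ne0\}\preceq n$ and $|\sum_i\varphi_i(\varepsilon_i^2-\sigma^2)|\preceq\sqrt n$.

There are only $e^{O(d)}$ pairs $(S,\varphi)$. Hence (10), (14), Lemma 6 and Bernstein's inequality give $\mathrm P(\mathcal E)\to1$. On $\mathcal E$, every regular $S$ has $N_S=\tilde N_S$ and $\delta(S)=\tilde\delta(S)$.

Put $\theta_k=M^{\kappa/8}\gamma_k$. Call level $k$ *good* if its selections are regular and their values of $\delta$ differ pairwise by more than $\theta_k$. On $\mathcal E$, suppose that $k>k_0$ is the first level of the search that is not good. There are two possibilities.

*An irregular point.* Suppose $X_h$ is not regular for a selection at level $k$. Delete observation $h$, keeping the factor $1/(2M)$ in $\delta$. Each value examined at an earlier level $k'$ changes by $\preceq\gamma_{k'}$, which is $o(\theta_{k'})$. The search without observation $h$ therefore makes the same earlier decisions and examines the same selections at level $k$. That search is independent of $X_h$ and examines at most $d^2$ selections. By (9), the total probability of this case is at most $2d^2M^{-\eta}\to0$.

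*A near-tie.* Fix $k<d$, a possible chain $\pi=(S_d,\dots,S_{k+1})$, and distinct $j,j'\in S_{k+1}$. Let $\mathcal B$ be the event that $\mathcal E$ holds, the search follows $\pi$, all earlier levels are good, the selections at level $k$ are regular, and
$$\Delta=\delta(S_{k+1}\setminus\{j\})-\delta(S_{k+1}\setminus\{j'\})$$
satisfies $|\Delta|\le\theta_k$.

Let $l$ be the element of $S_{k+2}\setminus S_{k+1}$, and fix $l'\in S_{k+1}\setminus\{j,j'\}$. Take the function $\varphi$ for these variables and $T=S_{k+1}\setminus\{j,j',l'\}$. Averaging over the noise gives
$$\mathrm EL_\varphi(S)=\bar\sigma^2\,\mathrm E\big[(\varphi_1+\varphi_{1^*})\,1\{1^*\text{ exists}\}\big].$$
Every selection examined at an earlier level omits at most one of $j,j',l,l'$. It thus contains $\{j,j'\}$ or $\{l,l'\}$, and exchanging that pair shows that $\mathrm EL_\varphi(S)=0$. For the two selections in $\Delta$, the expectations are $\bar\sigma^2\mu+O(1/M)$ and $-\bar\sigma^2\mu+O(1/M)$. This follows from Lemma 5, (9), (10) and $\mathrm E\varphi_1=0$.

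For integers $1\le t\le M^{\kappa/8}$, put $a=3t\theta_k/(\bar\sigma^2\mu)$. Let $\Psi_t$ be the map that keeps the inputs and replaces each $\varepsilon_i$ with $(1+a\varphi_i)\varepsilon_i$. Lemma 5 gives $a\sqrt n\preceq M^{-\kappa/4}$.

On $\mathcal B$, for a selection $S$ examined so far, $\Psi_t$ changes $\delta(S)$ by
$$aL_\varphi(S)+\frac{a^2}{2M}\sum_i(\varphi_i\varepsilon_i-\varphi_{i^*}\varepsilon_{i^*})^2 .$$
This differs from $a\,\mathrm EL_\varphi(S)$ by $\preceq(a\sqrt n+a^2n)\gamma_{\#S}$, which is $o(\theta_{\#S})$. After the map, the search therefore still follows $\pi$, while $|\Delta-6t\theta_k|\le2\theta_k$. The images $\Psi_t(\mathcal B)$ are thus disjoint subsets of the event that the search follows $\pi$.

The change-of-variables factor for $\Psi_t$, including the ratio of Gaussian densities, has logarithm
$$-a\sum_i\varphi_i\Big(\frac{\varepsilon_i^2}{\sigma^2}-1\Big)+O\Big(a^2\sum_i\varphi_i^2\Big(1+\frac{\varepsilon_i^2}{\sigma^2}\Big)\Big).$$
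This is $o(1)$ on $\mathcal E$. Hence $\mathrm P(\Psi_t(\mathcal B))\ge\frac12\mathrm P(\mathcal B)$, and
$$\mathrm P(\mathcal B)\le3M^{-\kappa/8}\,\mathrm P(\text{the search follows }\pi).$$
For each $k$, the probabilities on the right sum to one over $\pi$. Summing also over $k,j,j'$ bounds the probability of this case by $3d^3M^{-\kappa/8}\to0$. ∎

**Theorem 1:** There is an absolute constant $c>0$ such that, in the model of Section II with $d\le M^c$,
$$\max_{S\text{ examined}}\frac{\big|\delta(S)-\sigma^2-D_{S\cap R}(\rho_{\#S})\big|}{\rho_{\#S}}\longrightarrow0\quad\text{in probability.}$$

*Proof:* Take $c=\eta/4$. Lemmas 2 and 3 cover selections of size at most $k_0$.

For larger examined selections, Lemma 7 and the event $\mathcal E$ give $\delta(S)=\tilde\delta(S)$. By Lemma 5, this differs from its expectation for fixed $S$ by $\preceq M^{-\kappa/4}$. By (9) and (10), $\mathrm E\tilde\delta(S)-\mathrm E\delta(S)=O(M^{-\eta})$. Since $\rho_k\ge M^{-\eta/8}$ for large $M$, both errors are $o(\rho_k)$ when $\eta$ is small. Lemma 2 completes the proof. ∎

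**Theorem 2:** In the model of Section II, let $d\le M^c$ with $c$ from Theorem 1, and suppose $\rho_d\to\rho_*\in[0,1]$.

(a) If $\Gamma>0$ on $[\rho_*,1]$, then $\mathrm P(S_s=R)\to1$. If also $s\ge4$, then $\mathrm P(\hat S=R)\to1$.

(b) If $\Gamma$ is negative somewhere in $[\rho_*,1]$, then $\mathrm P(S_s=R)\to0$, and hence $\mathrm P(\hat S=R)\to0$.

*Proof:* In case (a), continuity shows that $\Gamma(\rho_k)$ is bounded away from zero for all $k\le d$ and large $M$. Suppose $k\ge s$ and $R\subset S_{k+1}$. By Theorem 1, removing a relevant variable gives a larger $\delta$ than removing an irrelevant one, by at least $\rho_k(\Gamma(\rho_k)-o(1))$. Thus $R\subseteq S_k$, and induction gives $S_s=R$.

For $s\ge4$, Lemma 3 shows that $R$ beats every other $S_k$ with $k\le k_0$. For $k>k_0$, the value $\rho_k$ is bounded away from 1, so $D_R(\rho_k)$ is bounded away from zero. Since $\delta(R)\to\sigma^2$ in probability, $R$ beats these selections as well.

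In case (b), continuity and $\Gamma(1)>0$ give a point $\rho\in(\rho_*,1)$ with $\Gamma(\rho)<0$. Choose levels $k\asymp\log M$ with $\rho_k\to\rho$, so that eventually $s<k<d$. Either a relevant variable has been removed before level $k$, or Theorem 1 shows that one is removed there. ∎

Passing to subsequences expresses the result in terms of sample size. If $\Gamma>0$ on $[0,1]$, then any $M\ge d^{1/c}$ suffices. Suppose instead that $\Gamma$ changes sign at its largest zero $\rho_c$, and put
$$\alpha=\tfrac12\big(\rho_c^2+J(1-\rho_c)\big).$$
For each $\omega>0$, the probability that $S_s=R$ tends to one when $M\ge e^{(\alpha+\omega)d}$. It tends to zero when $d^{1/c}\le M\le e^{(\alpha-\omega)d}$.

### D. On other metrics

The failure in Theorem 2(b) disappears if neighbours are prevented from drifting towards the centre. Let $\delta^\circ(S)=\delta(S)$ when $\#S\le\sqrt{\log M}$. For larger selections, let $\delta^\circ(S)$ be the Delta test with neighbours computed from the unit vectors $(X_i)_S/\|(X_i)_S\|$.

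For $u\in L^2(\nu)$, let $u_{[m]}$ be its Hermite component of total degree $m$. Let $f_j$ be $f$ averaged over variable $j$. Define $\ell_j\ge1$ as the least $m$ with $(f-f_j)_{[m]}\ne0$, and put $\ell=\max_{j\in R}\ell_j$, which is finite.

On $\mathbb R^k$, let $\Pi_m$ be the orthogonal projection in $L^2(\nu)$ onto the spherical harmonics of degree $m$, viewed as functions of $x/\|x\|$.

**Lemma 8:** Let $u$ be a bounded function of $s$ coordinates, and fix $m$. As $k\to\infty$, $\|\Pi_mu\|\to\|u_{[m]}\|$. If $m<L$ and $u$ has no Hermite component of degree below $L$, then $\|\Pi_mu\|=O(k^{-(L-m)/2})$.

*Proof:* The case $m=0$ is immediate. For $m\ge1$, let $H$ be a homogeneous harmonic polynomial of degree $m$, so that $H=H_{[m]}$, and put $H^\circ=H/\|x\|^m$. The function $\|x\|^{-m}$ is proportional to $\int_0^\infty t^{m/2-1}e^{-t\|x\|^2/2}dt$. Rescaling the Gaussian integral, with $\beta=1/(1+t)$, gives
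$$\frac{\langle u,H^\circ\rangle}{\|H^\circ\|}=a_{k,m}\,\mathrm E_\beta\frac{\langle u(\sqrt\beta\,\cdot),H\rangle}{\|H\|},\qquad1-\beta\sim\mathrm{Beta}(m/2,k/2).$$
The constant $a_{k,m}$ depends on neither $u$ nor $H$. Substituting $u=H$ shows that it tends to 1. Therefore
$$\|\Pi_mu\|\le(1+o(1))\,\mathrm E_\beta\big\|u(\sqrt\beta\,\cdot)_{[m]}\big\|. \tag{17}$$

The finitely many Hermite coefficients of degree $m$ of $u(\sqrt\beta\,\cdot)$ are bounded, and they are smooth in $\beta$ near 1. Their $p$th derivatives at 1 are Gaussian integrals of $u$ against polynomials of degree at most $m+2p$. Under the hypothesis on $L$, these vanish for $m+2p<L$. The coefficients are then $O((1-\beta)^{(L-m)/2})$, and (17) proves the second assertion.

In general, (17) gives $\limsup\|\Pi_mu\|\le\|u_{[m]}\|$. For a fixed polynomial $P$ of degree at most $L$, the function $P(\sqrt k\,x/\|x\|)$ lies in the range of $\Pi_0+\dots+\Pi_L$, and its $L^2$ distance from $P$ tends to zero. Taking $P=\sum_{m\le L}u_{[m]}$ gives
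$$\liminf\sum_{m\le L}\|\Pi_mu\|^2\ge\sum_{m\le L}\|u_{[m]}\|^2.$$
The two bounds together prove the first assertion. ∎

**Theorem 3:** In the model of Section II, let $M\ge d^{\ell+4}$. Backward elimination with $\delta^\circ$ satisfies $\mathrm P(S_s=R)\to1$. If $s\ge4$, then $\mathrm P(\hat S=R)\to1$.

*Proof:* At levels $k\le\sqrt{\log M}$ we have $\rho_k\to1$. Lemmas 2 and 3 show that irrelevant variables are removed first at these levels. Consider $k=\#S>\sqrt{\log M}$.

*Concentration.* Put $p=d\log M$ and $\Lambda=10p\log M$. Around the direction of each sample point and each independent copy, draw the cap of measure $\Lambda/M$. Except with probability $O(Me^{-\Lambda/2})$, every cap contains at most $12\Lambda$ other points, including at least two from the original sample. Replacing one observation then changes $O(\Lambda)$ terms of $\delta^\circ(S)$. Apply (16) with clipped noise, followed by a union bound over $2^d$ selections. With probability tending to one,
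$$\max_S|\delta^\circ(S)-\mathrm E\delta^\circ(S)|\le d^{3/2}M^{-1/2}\log^CM=o(d^{-\ell/2}). \tag{18}$$

*Expectation.* Let $z$ be the cosine between a point and its angular nearest neighbour. Their norms are independent of each other and of their directions, and both points are standard Gaussian. The Funk–Hecke formula and Laplace's integral for the Gegenbauer polynomials [16] give
$$\mathrm E\delta^\circ(S)=\sigma^2+\|f\|^2-\sum_{m\ge0}\tau_m\big\|\Pi_m\mathrm E[f\mid X_S]\big\|^2,\qquad\tau_m=\mathrm E\big(z+\mathrm i\zeta\sqrt{1-z^2}\big)^m. \tag{19}$$
Here $\zeta$ is a coordinate of an independent uniform unit vector in $\mathbb R^{k-1}$.

Put $b=\min(1,\sqrt{\log M/k})$, so that $k^{-1/2}=o(b)$. The cap bound shows that $z=O(b)$ in every fixed $L^p$. With probability tending to one, the candidate with the largest component along the given point has that component above $\sqrt{\log M}$ and its orthogonal part below $2\sqrt k$. In that event $z\ge b/3$. Since $\zeta=O(k^{-1/2})$ in every fixed $L^p$, it follows that $\tau_m\ge(3^{-m}-o(1))b^m$ for fixed $m$. The complex number in (19) has modulus at most 1, so also $|\tau_m|\le Cb^{\min(m,\ell)}$ for all $m$.

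Starting from a superset of $R$ of size $k+1$, the expected cost of removing $j\in R$ instead of an irrelevant variable is
$$\sum_m\tau_m\big(\|\Pi_mf\|^2-\|\Pi_mf_j\|^2\big).$$
By Lemma 8, the terms with $m<\ell_j$ are $o(b^{\ell_j})$. For fixed $m\ge\ell_j$, the bracket tends to $\|(f-f_j)_{[m]}\|^2\ge0$, and this limit is positive for $m=\ell_j$. By Lemma 8 and Bessel's inequality, the terms beyond a large fixed degree contribute an arbitrarily small multiple of $b^{\ell_j}$. The cost is thus at least $cb^{\ell_j}\ge cd^{-\ell/2}$. Together with (18), this proves $\mathrm P(S_s=R)\to1$.

*The output.* The cap bound gives $1-z^2\ge M^{-4/(k-1)}=M^{-o(1)}$ with probability tending to one. Hence $1-\tau_m\ge M^{-o(1)}$ uniformly for $m\ge1$. By (19), $\mathrm E\delta^\circ(S)\ge\sigma^2+M^{-o(1)}$ for $S\supset R$. This excess dominates the error in (18) and $|\delta(R)-\sigma^2|$, both of which are polynomially small. For $s\ge4$, Lemma 3 excludes the remaining selections on the path. ∎

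## IV. Practical Considerations

The size of the Delta test says little about whether the search is succeeding. Under Theorem 1, the 1-NN leave-one-out error tends to $2\,\mathrm{Var}\,Y$ at every level $k\gg\log M$. This is twice the error of a constant predictor. When $d\gg\log M$, this holds for almost the whole search, and yet under Theorem 2(a) no relevant variable is lost. In this model, it confirms the observation in [1] that a poor predictor can be a good selection criterion.

The search uses $O(d^2)$ evaluations of the Delta test. When $\Gamma>0$, both the sample size and the running time are therefore polynomial in $d$, with exponents that do not depend on $f$ or $s$. The point at which the asymptotics take effect does depend on them.

Formula (2) identifies the variables at risk early in the search. They have little linear effect, and the function deviates most from its mean when they are near their centre. Theorem 3 protects such variables without requiring knowledge of $\Gamma$, $\ell$ or $s$.

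## V. Synthetic Examples

The following examples are computed analytically.

### A. A Pure Interaction

Let $f(x)=\prod_{j=1}^s\tanh x^{(j)}$ with $s\ge4$. The conditional mean of $Y$ given any proper subset of $R$ is zero. For one selected coordinate pair $(X,X')$ from Section II-B, put
$$a=\mathrm E\tanh^2X,\qquad b=\mathrm E\tanh^2X',\qquad g=\mathrm E[\tanh X\tanh X'].$$
Then $b\le a$, and $g>0$ for $\rho>0$. Thus, for $\rho\in(0,1]$,
$$D_{R\setminus\{j\}}(\rho)-D_R(\rho)=\tfrac12(a-b)b^{s-1}+g^s>0.$$
By (2), $\Gamma(0)=\frac14a^{s-1}\mathrm{Cov}(\tanh^2X,X^2)>0$. The unmodified search therefore recovers an interaction of any fixed order $s\ge4$ from $d^{1/c}$ samples.

### B. A Single Bump

Let $f(x)=\exp(-3(x^{(1)})^2)$. Formula (2) gives
$$\Gamma(0)=3\big(7^{-2}-13^{-3/2}\big)<0.$$
For $\log M\ll d\le M^c$, Theorem 1 shows that the only relevant variable is the *first* to be eliminated, with probability tending to one. Here $\ell=2$, so with $\delta^\circ$ and $M\ge d^6$ it is the last to remain.

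## VI. Conclusions and Discussion

For independent Gaussian inputs and Gaussian noise, backward elimination with the Delta test can succeed with exponentially fewer samples than 1-NN prediction from all variables requires. Although some selections have misleading values, the greedy search avoids them when $d\le M^c$. Its outcome is then decided by the sign of $\Gamma$, and using angles in large selections removes the sign condition.

The results have limits. The exponent $c$ obtained here is very small, and neither it nor $\ell+4$ is claimed to be optimal. Theorem 2 does not decide the case in which the minimum of $\Gamma$ is exactly zero. For $s\le3$, only the order of elimination is established, not the correctness of the final choice $\hat S$. Dependent or redundant inputs, other input distributions, and searches that also add variables remain open.
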